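# A threshold for the swap size of local search for k-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $p$-swap heuristic for $k$-means clustering replaces up to $p$ centers at a time until no such replacement lowers the distortion. Its worst-case ratio is close to 9 when $p$ is large and the dimension $d$ is much larger still. It is close to 1 when $p$ is sufficiently large in terms of $d$. We ask how many swaps it takes, in dimension $d$, to make any real progress on the factor 9.

We show that it takes essentially as many as near-optimality does. For every $\varepsilon>0$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that, for all large $d$, the worst ratio over all $k$ and all data sets in $\mathbb R^d$ is at least $9-\varepsilon$ when $p\le(c_\varepsilon\sqrt d)^d$, and at most $1+\varepsilon$ when $p\ge(C_\varepsilon\sqrt d)^d$. The lower bound allows new centers to be placed anywhere in space. It persists when each swap is followed by any number of stages of Lloyd's algorithm.

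*Keywords:* Clustering; $k$-means; Local search; Locality gap; Small-set expansion

## 1. Introduction

An instance of *$k$-means clustering* consists of a finite set $P\subset\mathbb R^d$ and an integer $k$. A solution is a set of $k$ centers, and its *distortion* is the sum of the squared distances from the points of $P$ to their nearest centers. Call a solution *$p$-stable* if its distortion cannot be lowered by replacing at most $p$ centers with equally many arbitrary points of $\mathbb R^d$. Let $\Gamma(p,d)$ be the supremum, over all instances in $\mathbb R^d$, of the ratio between the distortion of a $p$-stable solution and the optimum.

Building on the $k$-median analysis of Arya et al. [2], Kanungo et al. [13] proved that $\Gamma(p,d)\le(3+2/p)^2$. They also gave an example, based on a $d$-dimensional grid, with ratio $(3-p/d)^2$. Their analysis of the example yields $9-\varepsilon$ for $p=O(\varepsilon d)$, and it restricts the new centers to a prescribed candidate set. In their conclusions they point out that the dimension has to grow with the number of swaps. Faster versions of the heuristic have since been found [4], and other methods now achieve a ratio of $3+\ln2+\varepsilon$ in polynomial time [1].

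In fixed dimension the heuristic is an approximation scheme. Friggstad, Rezapour and Salavatipour [11] obtained a ratio of $1+O(\varepsilon)$ with $p=32(2d)^{8d}\varepsilon^{-36d/\varepsilon}$. Cohen-Addad, Klein and Mathieu [8] independently obtained a bound polynomial in $1/\varepsilon$, which is stated in [6] as $(d/\varepsilon)^{O(d)}$. Recent work has nearly determined the running time of approximation schemes in fixed dimension [7].

These results leave open what happens between linearly many swaps and $d^{O(d)}$ swaps. One might expect the ratio to fall gradually, so that $2^d$ swaps, say, would already give a constant below 9. One might also suspect that the superexponential factor is an artifact of the proofs. We show that neither is the case. As $p$ and $d$ tend to infinity,

$$\Gamma(p,d)\to9\quad\text{if }\ \frac{p^{1/d}}{\sqrt d}\to0,\qquad\qquad \Gamma(p,d)\to1\quad\text{if }\ \frac{p^{1/d}}{\sqrt d}\to\infty .$$

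Thus the entire descent from 9 to 1 takes place at $p=d^{(1/2+o(1))d}$. We know of no earlier superexponential lower bound on the swap size needed for any constant ratio.

In Section 2 we prove the upper bound. It refines the method of [11] to reach the correct dependence on $d$, although its dependence on $\varepsilon$ is weaker than that of [8]. Our main contribution is the matching example in Section 3, which needs no candidate set. In Section 4 we show that the example also defeats the *hybrid heuristic* of [13], in which a swap is followed by a run of Lloyd's algorithm [15] before it is evaluated. (See [9] for a recent algorithm of this kind.)

## 2. Large swaps

We write $\Delta(S)$ for the distortion of a solution $S$. If $Q$ is a finite set with centroid $\mu$, then for every point $c$,

$$\sum_{u\in Q}|u-c|^2\ \ge\ \sum_{u\in Q}|u-\mu|^2\ =\ \frac1{|Q|}\sum_{\{u,v\}\subseteq Q}|u-v|^2. \tag{1}$$

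The result of this section needs stability only against the centers of the solution used for comparison. It therefore applies to discrete candidate sets as well.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $p\ge(e^{C/\varepsilon}\sqrt d)^d$. Let $S$ and $O$ be sets of $k$ centers in $\mathbb R^d$ such that no swap of at most $p$ centers of $S$ for centers of $O$ lowers the distortion. Then $\Delta(S)\le(1+\varepsilon)\Delta(O)$.*

As in [11], we thin out the two solutions, tie certain pairs of centers together, and partition the centers at random by scale and by position. Two changes give the exponent $d/2$. First, we use a partition adapted to the Euclidean norm. Second, we balance the swaps only approximately, since exact balancing could square their size. The discrepancy is paid for with a few spare centers, an idea related to the deletion of non-isolated centers in [8].

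### 2.1. Partitioning the centers

Let $\alpha\le1/10$ be the reciprocal of an integer. Regard $S$ and $O$ as disjoint, even if they share locations. For a center $x$, let $x^*$ be a nearest center of the other solution and let $r(x)=|x-x^*|$. Note that $r(x^*)\le r(x)$. All scans below are in one fixed order of nondecreasing $r$.

Scan the centers. On reaching $x$, form the *pair* $\{x,x^*\}$, with *anchor* $x$, unless an earlier pair lies inside the closed ball $B(x,3r(x))$. This has the following consequences.

- The pairs are disjoint, since an earlier pair containing $x$ or $x^*$ would lie in $B(x,2r(x))$.
- Every center $x$ has a pair inside $B(x,3r(x))$ whose anchor $z$ satisfies $r(z)\le r(x)$. Call one such pair the *guard* of $x$.
- Distinct anchors $z,z'$ are more than $2\max(r(z),r(z'))$ apart.
- An anchor $x$ satisfies $r(x^*)\ge\frac23r(x)$. Otherwise $x^*$ was scanned earlier, and by then there was a pair inside $B(x^*,3r(x^*))\subseteq B(x,3r(x))$.

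Next scan the unpaired centers. Make $x$ an anchor unless an earlier unpaired anchor of the same solution lies within $\alpha r(x)$ of it. In that case call the earlier anchor the *proxy* $\bar x$ of $x$. For all other centers put $\bar x=x$.

A *unit* is a pair or an unpaired anchor. Since $r$ is 1-Lipschitz on each solution, the anchor $z$ of the unit containing $\bar x$ always satisfies

$$|x-z|\le2r(x),\qquad r(x)/2\le r(z)\le2r(x). \tag{2}$$

Finally, scan the pairs. Call the pair with anchor $z$ *principal* unless the anchor of an earlier principal pair lies within $3r(z)/\alpha$ of $z$. By passing through its guard, every center $x$ finds a principal pair inside $B(x,4r(x)/\alpha)$. The balls $B(z,r(z)/\alpha)$ around the anchors of principal pairs are disjoint, and none contains a member of another principal pair. A principal pair is *remote* if its ball contains no other center.

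Let $X$ be the set of centers outside the remote pairs. Let $Z$ be the set of centers of $S$ outside the principal pairs. Exactly $2|Z|$ centers lie outside the principal pairs, and each principal pair that is not remote has one of them in its ball. Hence

$$|X|\le6|Z|. \tag{3}$$

We use the following result of Charikar et al. [5]. For every $\Lambda>0$, a finite subset of $\mathbb R^d$ has a random partition into sets of diameter at most $\Lambda$ that separates any two points $u,v$ with probability $O(\sqrt d\,|u-v|/\Lambda)$.

Make each remote pair a part, and make each center with $\bar x\ne x$ a part. The anchors $z$ of the remaining units have $r(z)>0$, because coincident centers form a remote pair. Classify these units by $\lfloor\alpha\ln r(z)+\xi\rfloor$, where $\xi$ is uniform in $[0,1]$. Each class corresponds to an interval $[r_0,r_0e^{1/\alpha})$ of values of $r(z)$. Partition its units by applying the result of [5] to their anchors, with $\Lambda=\sqrt d\,r_0e^{1/\alpha}/\alpha$.

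There are three kinds of unit: pairs, single centers of $S$, and single centers of $O$. Within a class, anchors of the same kind are more than $\alpha r_0$ apart. By comparing volumes, the number of centers in a part is at most

$$M=4\left\lceil\bigl(3\sqrt d\,e^{1/\alpha}/\alpha^2\bigr)^d\right\rceil .$$

**Lemma 2.1.** *Let $s\in S$, $o\in O$, $\ell\ge|s-o|$ and $r=\min(r(s),r(o))$. Then*
$$r\cdot\Pr[\bar s\text{ and }\bar o\text{ lie in different parts}]=O(\alpha\ell).$$

**Proof.** We may assume that $\bar s$ and $\bar o$ lie in different units. If one of these is a remote pair with anchor $z$, then $\ell\ge(1/\alpha-1)r(z)\ge r/(2\alpha)$, which suffices.

Otherwise, by (2), the two anchors are within $5\ell$ of each other and their values of $r$ lie in $[r/2,2\ell]$. They fall in different classes with probability at most $\alpha\ln(4\ell/r)\le4\alpha\ell/r$. If they fall in the same class, then $\Lambda\ge\sqrt d\,r/(2\alpha)$, so they are separated with probability $O(\alpha\ell/r)$. □

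### 2.2. The test swaps

We collect the parts into *groups*. The swap of a group removes its centers of $S$ and inserts its centers of $O$. Each remote pair is a group. Let $H=M/\alpha^3$. If $|Z|<6H$, then $X$ forms one further group, which is balanced and has fewer than $36H$ centers.

Suppose that $|Z|\ge6H$. The *excess* of a part is its number of centers of $O$ minus its number of centers of $S$. The excesses of the parts in $X$ lie in $[-M,M]$ and sum to zero, so these parts can be ordered with all partial sums in $[-M,M]$. Cut this sequence into groups of between $H$ and $3H$ centers. By (3) there are at most $6|Z|/H$ such groups, each of excess at most $2M$.

In the swap of each such group we also remove $2M$ *spare* centers, chosen uniformly from the members of $Z$ outside the group. In one swap, a given center is chosen with probability at most $4M/|Z|$. This bound, summed over the swaps, is at most $24\alpha^3$.

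Every swap removes at most $36H$ centers and inserts no more than it removes. If $p\ge36H$, then none of the swaps lowers the distortion.

Fix $q\in P$, and let $s$ and $o$ be its nearest centers in $S$ and $O$. Put $u=|q-s|$, $v=|q-o|$, $\ell=u+v$ and $r=\min(r(s),r(o))$. Both $r(s)$ and $r(o)$ are at most $\ell$. Ignore the spare centers for the moment, so that every pair has a member present after every swap.

Let $\sigma$ and $\omega$ be the swaps whose groups contain $s$ and $\bar o$, respectively. In all other swaps leave $q$ with $s$. We bound the total change in the cost of $q$ in three cases.

1. Suppose that $\sigma=\omega$, or that $\bar s$ and $\bar o$ share a part. Assign $q$ to $\bar o$ in $\omega$ and, if $\sigma\ne\omega$, to $\bar s$ in $\sigma$. The total change is at most
$$(v+\alpha\ell)^2+(u+\alpha\ell)^2-2u^2\le v^2-u^2+4\alpha\ell^2.$$
2. Otherwise, if $r=r(s)$, assign $q$ to $\bar o$ in $\omega$ and to the guard of $s$ in $\sigma$. The total change is at most
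$$(v+\alpha\ell)^2+(u+3r)^2-2u^2\le v^2-u^2+3\alpha\ell^2+15r\ell.$$
3. Otherwise $r=r(o)$. Leave $q$ with $s$ in $\omega$, and assign it to the guard of $o$ in $\sigma$. The total change is at most
$$(v+3r)^2-u^2\le v^2-u^2+15r\ell.$$

By Lemma 2.1, the expected total change is at most $v^2-u^2+O(\alpha\ell^2)$.

Now draw the spare centers. Whenever the center prescribed for $q$ is among them, use instead the member that is present of a principal pair inside $B(s,4r(s)/\alpha)$. This costs at most $25\ell^2/\alpha^2$, and it happens at most $24\alpha^3$ times in expectation. The additional expected cost is again $O(\alpha\ell^2)$.

Summing over $q$ and using $\ell^2\le2u^2+2v^2$ gives

$$0\le\Delta(O)-\Delta(S)+O(\alpha)\bigl(\Delta(O)+\Delta(S)\bigr).$$

For a suitable $\alpha=\Theta(\varepsilon)$ we obtain $\Delta(S)\le(1+\varepsilon)\Delta(O)$, and $36H\le(e^{C/\varepsilon}\sqrt d)^d$. Theorem 2.1 follows.

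## 3. A matching example

We now show that reducing $p^{1/d}$ by a constant factor brings the ratio all the way back to $9-\varepsilon$.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that, for all sufficiently large $d$, there are a finite set $P\subset\mathbb R^d$, an integer $k$ and a set $S$ of $k$ centers with the following properties:*

(i) *$S$ is $p$-stable for every $p\le(c_\varepsilon\sqrt d)^d$.*

(ii) *$\Delta(S)\ge(9-\varepsilon)\Delta(O)$, where $O$ is an optimal solution.*

As in [13], the two solutions are essentially the sides of a bipartite graph. Each edge carries a data point about a quarter of the way along it. For stability, the edges at a vertex should be nearly orthogonal, and most edges at any set of about $p$ vertices should leave that set. The grid fails the second requirement long before the threshold, because a subcube with $2^d$ vertices retains half of the edges at each vertex.

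We use instead a sparse random subset of a Boolean cube of dimension about $\frac12d\log_2d$, projected at random into $\mathbb R^d$. Small-set expansion of the cube via hypercontractivity goes back to Kahn, Kalai and Linial [12]. Sampling a geometric graph is in the spirit of Feige and Schechtman [10], and the use of growth bounds to control dimension is in the spirit of Krauthgamer and Lee [14].

Fix $0<\gamma\le1/100$, small in terms of $\varepsilon$, and set

$$\tau=\tfrac14+\gamma,\qquad\theta=\tfrac12-\gamma,\qquad L=\lceil3/\gamma\rceil,\qquad\eta=\frac\gamma{100},\qquad\delta=\Bigl(\frac{\eta^2}{60L}\Bigr)^2 .$$

These are constants, and asymptotic statements refer to $d\to\infty$. Put

$$J=\lfloor\log_2(\sqrt d/40)\rfloor,\qquad m=dJ,\qquad N=2^m,\qquad D=d^2,$$

so that $(\sqrt d/80)^d\le N\le(\sqrt d/40)^d$.

### 3.1. The graph

We work in the scaled cube $J^{-1/2}\{0,1\}^m$. The *span* of a collection of its points is the number of coordinates on which they do not all agree. We write $e(U,W)$ for the number of edges between $U$ and $W$.

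**Lemma 3.1.** *There is a constant $c>0$ such that the following holds for all large $d$, with $K=(c\sqrt d)^d$. There exist a bipartite graph whose sides $A,B$ are subsets of the scaled cube, and a linear map $\pi:\mathbb R^m\to\mathbb R^d$, such that:*

(a) *$|A|\ge|B|$ and $|A|>K$. All degrees are at most $D$, and those in $A$ are at least $(1-\delta)D$.*

(b) *The ends of an edge have span $J$. Any $i$ vertices, $2\le i\le2L$, have span at least $(1-\delta)(i-1)J$.*

(c) *$e(U,W)\le\delta D\sqrt{|U||W|}$ whenever $U\subseteq A$ and $W\subseteq B$ have size at most $K$.*

(d) *$(1-\delta)|v|^2\le|\pi v|^2\le(1+\delta)|v|^2$ whenever $v$ has at most $302J$ nonzero coordinates.*

(e) *Two vertices whose images under $\pi$ are within distance $6$ have span at most $300J$.*

**Proof.** Divide the coordinates into $J$ blocks of size $d$. Call two points of the cube adjacent if they differ in exactly one coordinate of each block. Each point has $d^J$ neighbors.

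Let $\rho=D/d^J=e^{-O(\log^2d)}$. Put each point into $A_0$ with probability $(1-\delta/4)\rho$ and into $B_0$ with probability $(1-\delta/2)\rho$, all independently. A point chosen twice counts as two vertices. Join adjacent vertices on opposite sides.

Since $D/m\to\infty$, Chernoff's bound shows that with probability $1-o(1)$ every point of the cube has between $(1-\delta)D$ and $D$ neighbors in each of $A_0$ and $B_0$. With probability $1-o(1)$, the sizes of $A_0$ and $B_0$ are also within a factor $1+o(1)$ of their expectations.

*Expansion.* Let $\Phi$ be the adjacency matrix on the whole cube, divided by $d^J$. The character that involves $w_i$ coordinates of block $i$ is an eigenvector with eigenvalue $\prod_i(1-2w_i/d)$. Set $\varphi=\delta/7$ and $\beta=\frac12\ln(1/\varphi)$. Call the character *low* if $\sum_i\min(w_i,d-w_i)\le\beta d$.

Let $\Pi$ be the orthogonal projection onto the low characters, and put $\Phi_0=\Pi\Phi$ and $\Phi_1=\Phi-\Phi_0$. Then $\|\Phi_1\|\le e^{-2\beta}=\varphi$. Every column of $\Phi_1$ is a projection of a column of $\Phi$, so its squared norm is at most $d^{-J}$.

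Bonami's inequality, in its dual form, states that the part of degree at most $t$ of a function $f$ on the cube satisfies $\|f^{\le t}\|_2^2\le3^t\|f\|_{4/3}^2$ under the uniform probability measure [16, Chapter 9]. Every low character is a character of degree at most $\beta d$ multiplied by one of the $2^J$ products $\chi$ of whole-block parities. Applying the inequality to each $\chi\mathbf 1_U$ gives, in the ordinary Euclidean norm,

$$|\Pi\mathbf 1_U|^2\le2^J3^{\beta d}(|U|/N)^{1/2}\,|U|.$$

Take $c=1/(320\cdot9^\beta)$. Then $K/N\le(4\cdot9^\beta)^{-d}$, and so

$$|\Pi\mathbf 1_U|^2\le2^{J-d}|U|\qquad\text{for }|U|\le K. \tag{4}$$

In particular, every column of $\Phi_0$ has squared norm at most $2^{J-d}$.

For $\Phi_1$ we use the following consequence of the matrix Chernoff bound [17, Theorem 1.1]. Suppose that a matrix has at most $N$ rows, squared operator norm at most $\mu$, and columns of squared norm at most $R$. Keep its columns independently, each with probability at most $\rho$. Then the resulting matrix has squared norm at most $6\rho\mu$, except with probability $N2^{-6\rho\mu/R}$.

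Apply this first to the selection of $A_0$, with $\mu=\varphi^2$ and $R=d^{-J}$. By symmetry of $\Phi_1$, the submatrix formed by the rows in $A_0$ has squared norm at most $6\rho\varphi^2$. By the degree bound and (4), its columns have squared norm at most
$$2Dd^{-2J}+2\cdot2^{J-d}\le3\rho d^{-J}.$$
A second application, to the selection of $B_0$, shows that the $A_0\times B_0$ submatrix of $\Phi_1$ has norm at most $6\rho\varphi$. Each application fails with probability at most $N2^{-6\varphi^2D}=o(1)$.

For $U\subseteq A_0$ and $W\subseteq B_0$ of size at most $K$, it follows that

$$e(U,W)=d^J\langle\mathbf 1_U,\Phi\mathbf 1_W\rangle\le d^J\bigl(6\rho\varphi+2^{J-d}\bigr)\sqrt{|U||W|}\le\delta D\sqrt{|U||W|}.$$

*Spans.* Call a vertex *bad* if it belongs to a collection that violates the span inequality in (b). Condition on the presence of a given vertex, fix $i$, and put $t=\lfloor(1-\delta)(i-1)J\rfloor$. A violating collection of $i$ vertices that contains it lies in one of the $\binom mt\le(2ed)^t$ subcubes of dimension $t$ through it. The expected number of such collections is therefore at most

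$$(2ed)^t\,(2^{t+1}\rho)^{i-1}\le\bigl(C_L^{\,J}\,d^{\,2-\delta J}\bigr)^{i-1},$$

where $C_L$ depends only on $L$. Since $J\to\infty$, the sum over $i$ is eventually less than $d^{-4}$.

*Projection.* Let $\pi$ have independent normal entries with mean 0 and variance $1/d$. Since $J\log m=o(d)$, property (d) holds with probability $1-o(1)$. This is the restricted isometry property of Gaussian matrices [3].

Call a vertex bad also if some point of the cube differs from it in more than $300J$ coordinates and is mapped within distance 6 of it. For fixed $v\neq0$, the lower tail of the chi-squared distribution gives $\Pr[|\pi v|^2\le z|v|^2]\le(ez)^{d/2}$. A point differing in $hJ$ coordinates is at squared distance $h$, so it is mapped that close with probability at most $(100/h)^{d/2}$. We sum over three ranges.

- For $300<h\le d^{0.9}$ there are $e^{o(d)}$ points, each with probability at most $3^{-d/2}$.
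- For $d^{0.9}<h\le d/4$, the entropy bound on Hamming balls allows at most $N^{0.82}\le d^{0.41d}$ points, each with probability at most $10^dd^{-0.45d}$.
- For $h>d/4$, the total is at most $N(20/\sqrt d)^d\le2^{-d}$.

Altogether, a sampled vertex is bad with probability at most $2d^{-4}$.

*Deletion.* By Markov's inequality, with probability $1-o(1)$ there are at most $\rho N/d^3$ bad vertices. Delete them, together with all neighbors of the bad vertices of $B_0$. Only $o(\rho N)$ vertices are lost, and every surviving vertex of $A_0$ keeps all its neighbors. The remaining sets $A$ and $B$ satisfy (a)–(e). □

### 3.2. The data points

From now on we identify each vertex with its image in $\mathbb R^d$. For each edge $ab$, with $a\in A$ and $b\in B$, the set $P$ contains the point
$$q=\tau a+(1-\tau)b.$$

**Lemma 3.2.** *The following hold in $\mathbb R^d$.*

(i) *Edges have squared length between $1-\delta$ and $1+\delta$. Distinct vertices are at squared distance at least $1-2\delta$ and at distance at most $2d$.*

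(ii) *For every vertex $x$ and vector $y$, $\ \sum_{x'}|(x'-x)\cdot y|\le2\sqrt\delta\,D|y|$, where $x'$ ranges over the neighbors of $x$.*

(iii) *A data point is at squared distance at least $1+\tau^2-4\delta$ from every vertex other than the ends of its edge.*

(iv) *No ball of squared radius $1+\tau^2-2\gamma$ contains the data points of $L$ pairwise disjoint edges.*

**Proof.** (i) The first two claims follow from parts (b), (d) and (e) of Lemma 3.1. For the third, split the difference of the preimages into $d$ vectors, each with at most $J$ nonzero coordinates and hence of norm at most 1, and apply (d).

(ii) By (b) with $i=3$, two edges at $x$ flip at most $2\delta J$ common coordinates. By (d) and polarization, the inner product of their images is at most $3\delta$ in absolute value. The Gram matrix of the edges at $x$ thus has norm at most $1+\delta+3\delta D\le4\delta D$. Now apply the Cauchy–Schwarz inequality.

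(iii) Let $q$ lie on $ab$, and let $x$ be a third vertex. We may assume that $|q-x|\le2$. By (b), there are at least $(1-2\delta)J$ coordinates on which $a$ and $b$ agree and $x$ differs from them. Each contributes $1/J$ to the squared distance between the preimages of $q$ and $x$. Each of the $J$ coordinates flipped by $ab$ contributes at least $\tau^2/J$. By (e) and (d), the projection loses at most a factor $1-\delta$.

(iv) Suppose that such a ball contains $q_1,\dots,q_L$. The $2L$ ends of their edges lie within distance 2 of its center. By (e), property (d) applies to all differences between the preimages of the $q_i$.

Consider a coordinate on which the $2L$ ends do not all agree, scaled so that they take values in $\{0,1\}$. Let $f$ be the number of the $L$ edges that flip it. Let $V$ be the sum of the squared deviations of the preimages of the $q_i$ from their mean in this coordinate. By (1), we have $V\ge1-1/L$ if $f=0$, and $V\ge\tau^2(1-1/L)$ if $f=1$. Since $2(1-\tau^2)\ge1$, in all cases

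$$V+(1-\tau^2)f\ge1-1/L.$$

There are at least $(1-\delta)(2L-1)J$ such coordinates, and the values of $f$ sum to $LJ$. By (1) and (d), the mean squared distance from the $q_i$ to the center of the ball is at least

$$(1-\delta)\Bigl[(1-\delta)\bigl(1-\tfrac1L\bigr)\bigl(2-\tfrac1L\bigr)-(1-\tau^2)\Bigr]\ge1+\tau^2-\gamma-4\delta .$$

This exceeds the squared radius, a contradiction. □

Let $k=|A|$. For $a\in A$, let $P_a$ be the set of data points on the edges at $a$, and let $s_a$ be its centroid. Our solution is $S=\{s_a:a\in A\}$. Lemma 3.2(ii) gives $|s_a-a|\le3\sqrt\delta\le\eta$.

Suppose that $q\in P_a$, that $|t-a|\le\eta$, and that $|t'-a'|\le\eta$ for some other $a'\in A$. Using $(1-\tau)^2=\tau^2+\frac12-2\gamma$ and Lemma 3.2(i) and (iii), we have

$$|q-t|^2+\theta\ \le\ |q-a|^2+2\eta+\theta\ \le\ 1+\tau^2-2\gamma\ <\ |q-t'|^2. \tag{5}$$

In particular, the points served by $s_a$ are exactly those of $P_a$, and $\Delta(S)\ge\bigl((1-\tau)^2-O(\sqrt\delta)\bigr)|P|$. The set $B$ has at most $k$ points and distortion at most $(1+\delta)\tau^2|P|$. The ratio of these bounds tends to 9 as $\gamma\to0$, which proves part (ii) of Theorem 3.1.

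### 3.3. Stability

Let $T$ be any list of $k$ points of $\mathbb R^d$. Call $a\in A$ *vacant* if no center of $T$ lies within $\eta$ of it, and let $j(T)$ be the number of vacant vertices. The next lemma shows that each vacancy has a definite price, wherever the displaced centers have gone.

**Lemma 3.3.** *If $2L\,j(T)\le K$, then $\Delta(T)\ge\Delta(S)+\frac12\eta^2D\,j(T)$.*

**Proof.** Let $U$ be the set of vacant vertices, and let $j=|U|$. For each $a\in A\setminus U$ choose a *representative* $t_a\in T$ within $\eta$ of $a$. These are distinct by Lemma 3.2(i). Call the other $j$ centers of $T$ *free*. For $q\in P_a$ define

$$\kappa(q)=\begin{cases}|q-t_a|^2&\text{if }a\notin U,\\ |q-s_a|^2+\theta&\text{if }a\in U.\end{cases}$$

Since $s_a$ is the centroid of $P_a$, inequality (1) gives

$$\sum_{q\in P}\kappa(q)\ge\Delta(S)+\theta(1-\delta)Dj. \tag{6}$$

By (5), no representative serves $q$ for less than $\kappa(q)$. Assign every data point to a nearest center of $T$. For a free center $y$, let $Q_y$ consist of the points $q$ assigned to $y$ whose *saving* $\kappa(q)-|q-y|^2$ is positive. Then $\Delta(T)$ is at least the left side of (6) minus the total saving, which we now bound.

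By (5), $Q_y$ lies in the ball of squared radius $1+\tau^2-2\gamma$ about $y$. By Lemma 3.2(iv), a maximal matching among the edges of its points has fewer than $L$ edges. The ends of this matching form a set $C_y$ of at most $2L$ vertices that covers all these edges and lies within distance 2 of $y$. Charge each $q\in Q_y$ to an end $x\in C_y$ of its edge.

Put $w_x=\theta$ for $x\in U$, and $w_x=\theta-\gamma/2$ for all other vertices. Let $q$ lie on the edge $ab$ and be charged to $x$. Then $\kappa(q)-|q-x|^2$ is at most

- $\theta+6\sqrt\delta=w_x+6\sqrt\delta$, if $x=a\in U$;
- $2\eta\le w_x$, if $x=a\notin U$;
- $(1-2\tau)(1+\delta)+2\eta+\theta\,[a\in U]\le w_x+\theta\,[a\in U]$, if $x=b$.

Here brackets denote an indicator. Let $x'$ be the other end of the edge. Expanding $|q-y|^2$ about $x$ shows that the saving of $q$ is at most

$$\bigl(w_x-|x-y|^2\bigr)_++6\sqrt\delta+2|(x'-x)\cdot(x-y)|+\theta\,[x\in B,\ x'\in U]. \tag{7}$$

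For the first term, we claim that

$$\sum_{x\in C_y}\bigl(w_x-|x-y|^2\bigr)_+\le\theta-\eta^2. \tag{8}$$

If only one summand is positive, then either $x$ is vacant and $|x-y|>\eta$, or $w_x=\theta-\gamma/2$. Either way (8) holds. If $i\ge2$ summands are positive, then by (1) and Lemma 3.2(i) the corresponding squared distances sum to at least $(i-1)(\frac12-\delta)$. The left side of (8) is then at most $\theta-(i-1)(\gamma-\delta)$, which proves the claim.

Since degrees are at most $D$, the first term of (7) contributes at most $(\theta-\eta^2)D$ for each free center. By Lemma 3.2(ii), the second and third terms together contribute at most $14\sqrt\delta\,D$ for each vertex of $C_y$, and so at most $28L\sqrt\delta\,D$ for each free center.

For the last term, let $W=B\cap\bigcup_yC_y$, so that $|W|\le2Lj\le K$. Each data point is charged at most once. By Lemma 3.1(c), this term contributes at most $e(U,W)\le\delta\sqrt{2L}\,Dj$ in all.

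Subtracting these contributions from (6), we obtain

$$\Delta(T)-\Delta(S)\ge Dj\Bigl(\eta^2-\theta\delta-28L\sqrt\delta-\delta\sqrt{2L}\Bigr)\ge Dj\bigl(\eta^2-30L\sqrt\delta\bigr)=\tfrac12\eta^2Dj.\qquad\square$$

Set $c_\varepsilon=c/2$. A swap of at most $p\le(c_\varepsilon\sqrt d)^d=2^{-d}K$ centers creates at most $p$ vacancies. For large $d$ Lemma 3.3 applies, so the swap does not lower the distortion. This proves Theorem 3.1.

Together, the two theorems determine asymptotically how fast the dimension of a bad example must grow with the number of swaps. The answer does not depend on how bad the example is required to be.

**Corollary 3.1.** *Fix $\lambda$ with $1<\lambda<9$. As $p\to\infty$, the least $d$ for which $\Gamma(p,d)\ge\lambda$ is $(2+o(1))\ln p/\ln\ln p$.*

**Proof.** There are constants $c',C'>0$, depending on $\lambda$, such that $\Gamma(p,d)\ge\lambda$ holds when $d$ is large and $p\le(c'\sqrt d)^d$, and fails when $p\ge(C'\sqrt d)^d$. Both boundaries have the form $\ln p=\frac12d\ln d+O(d)$. □

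## 4. The hybrid heuristic

A solution may resist swaps and Lloyd's algorithm separately and still be improved by their combination, since a swap that raises the distortion can start a run that ends below the original value. We show that this does not happen in our example.

A *stage* of Lloyd's algorithm assigns each data point to a nearest center and moves each center to the centroid of its points. Ties may be broken arbitrarily, and a center that receives no points may be moved anywhere. A stage never raises the distortion.

**Theorem 4.1.** *Let $P$, $S$ and $c_\varepsilon$ be as constructed in Section 3, with $d$ sufficiently large. Replace at most $p\le(c_\varepsilon\sqrt d)^d$ centers of $S$ by arbitrary points, and then perform any number of stages of Lloyd's algorithm. The resulting distortion is at least $\Delta(S)$.*

**Proof.** We first show that one stage multiplies the number of vacancies by at most
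$$F=1+D+(m+1)^{300J}=e^{o(d)}.$$
Let $T$ have $j$ vacancies, and choose representatives and free centers as in the proof of Lemma 3.3. Consider a vertex $a\in A$ that is not vacant. Suppose that no free center lies within distance 3 of $a$, and that $t_a$ receives no point of $P_u$ for any vacant $u$. By (5), $t_a$ then receives exactly $P_a$ and moves to $s_a$, so $a$ does not become vacant.

By Lemma 3.1(e), a ball of radius 3 contains at most $(m+1)^{300J}$ vertices. The vacant vertices own at most $jD$ data points. Hence there are at most $Fj$ vacancies after the stage.

Let $T_0$ be the result of the swap, and let $T_1,T_2,\dots$ be the results of the successive stages. At most $pD$ data points lose their center in the swap. Since $p<k$, some center of $S$ survives, and by Lemma 3.2(i) it lies within $2d$ of every data point. Thus, for all $i$,

$$\Delta(T_i)\le\Delta(T_0)\le\Delta(S)+4d^2Dp. \tag{9}$$

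Put $j^*=8d^2p/\eta^2$. Since $p\le2^{-d}K$, we have $2LFj^*\le K$ for large $d$. Initially $j(T_0)\le p\le j^*$. If $j(T_i)\le j^*$, then $j(T_{i+1})\le Fj^*$, so Lemma 3.3 applies to $T_{i+1}$. Together with (9), it gives $j(T_{i+1})\le j^*$.

By induction, Lemma 3.3 applies to every $T_i$, and so $\Delta(T_i)\ge\Delta(S)$. □

## 5. Conclusions

We have located the swap size at which local search for $k$-means passes from a ratio of 9 to a ratio of 1. In dimension $d$ it is $(\Theta(\sqrt d))^d$. Below this size, neither freedom in placing the new centers nor subsequent runs of Lloyd's algorithm bring the worst case below $9-\varepsilon$. In our example $K<k\le N$, so the solution withstands swaps of $k^{1-o(1)}$ centers in dimension $(2+o(1))\ln k/\ln\ln k$.

Several questions remain. We do not know whether $\Gamma(\lfloor(t\sqrt d)^d\rfloor,d)$ converges for each fixed $t>0$, or what the limiting curve would be. Our results show only that its lower and upper limits both approach 9 as $t\to0$, and both approach 1 as $t\to\infty$. It would be useful to make the constant $C_\varepsilon$ polynomial in $1/\varepsilon$ while keeping the exponent $d/2$. Finally, our example shows that a bad stable solution exists, but not that the search is likely to reach it. Whether random initialization improves on the factor 9 below the threshold is a separate question.
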